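# An elementary proof of concentration of errors in approximation of classifiers by deep perceptron networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Kůrková and Sanguineti on approximation of random classifiers by deep networks with piecewise polynomial activations. The difficult part is to count the functions that such networks compute on a finite set. We do this by minimizing a penalized quadratic loss and counting monomials, without Warren's theorem, Bézout's theorem, or estimates of numbers of connected components. The method of bounded differences is not needed either. The proof gives a smaller constant and removes the restriction on network size. We also restore a scaling factor that is present in the original proof but missing from the printed statement.

*Keywords:* Deep perceptron networks; Random classifiers; Concentration of measure; Growth functions; Sign patterns; Quadratic penalty

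## 1. Introduction

A binary classifier on $m$ data points is a vertex of an $m$-dimensional cube, and a network architecture determines a set of such vertices. When this set is small and $m$ is large, its distance from a random vertex is nearly constant. Kůrková and Sanguineti (2023, Theorem 4.1) quantified this effect for deep perceptron networks in terms of depth, number of parameters, and type of activation functions.

Their proof, like that of its later version for ReLU networks (Kůrková & Sanguineti, 2025), imports two results. One is the inequality of McDiarmid (1989). The other, which carries most of the difficulty, is the bound on growth functions by Bartlett, Harvey, Liaw, and Mehrabian (2019). That bound comes from applying, layer by layer, an estimate of the number of sign patterns of polynomials (Warren, 1968; Anthony & Bartlett, 1999, Theorem 8.3). The estimate is in turn proved by passing to regular intersections of hypersurfaces, bounding the number of components of their complement by numbers of components of the intersections, and bounding those by Bézout's theorem.

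More elementary ways of counting patterns have also been explored. Rónyai, Babai, and Ganapathy (2001) treated zero patterns by linear algebra. Basu, Pollack, and Roy (2006, Chapter 12) deform polynomials by high even powers of the variables, so that critical points can be handled by reducing monomials. Closest to our method is an argument of Kratsios et al. (2026), who select a critical point of one polynomial in each sign region and count these points by such a reduction. The theorem considered here, however, requires a particular form of the bound. For $N$ polynomials of degree $D$ in $n$ variables, applying the reduction to their product gives $(O(ND))^n$, whereas we need $(O(ND/n))^n$ with a small explicit constant.

In this paper, we reach this form by assigning to each sign pattern its own loss function. A minimizer of the loss may get some signs wrong, but at most $n$ of them. Once the wrong positions are specified, the minimizer solves equations whose degrees do not depend on $N$. This one minimization replaces all the real algebraic geometry. We keep the layer-by-layer induction of Bartlett, Maiorov, and Meir (1998) and the union bound of Kůrková and Sanguineti (2023), and we replace McDiarmid's inequality by a lemma of Hoeffding (1963). All these steps are proved in full.

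Section 2 fixes notation. Section 3 states bounds for arbitrary approximating sets. Section 4 states the main theorem and compares it with its printed form. The proofs are collected in Section 5, and Section 6 concludes with a short discussion.

## 2. Preliminaries

### 2.1. Classifiers on finite domains

Let $X=\{x_1,\dots,x_m\}\subset\mathbb R^d$ have $m$ elements, and let $\mathcal S(X)$ be the set of functions $X\to\{-1,1\}$. For $\iota=1,2$, a function $g:X\to\mathbb R$, and a nonempty $\mathcal H\subseteq\mathcal S(X)$, put

$$\|g\|_\iota:=\Big(\sum_{i=1}^m|g(x_i)|^\iota\Big)^{1/\iota},\qquad \|g-\mathcal H\|_\iota:=\min_{h\in\mathcal H}\|g-h\|_\iota .$$

We set $\operatorname{sgn}t=1$ for $t\ge0$ and $\operatorname{sgn}t=-1$ for $t<0$.

### 2.2. Networks with piecewise polynomial activations

Fix a directed acyclic graph with inputs in layer $0$ and $k_l$ units in layer $l=1,\dots,L$, where $k_L=1$. A unit may be connected to any earlier layers. It forms its *net input*, which is a bias plus a weighted sum of the incoming values, and applies a fixed activation function to it. The output unit applies $\operatorname{sgn}$.

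Hidden units may have different activations. Each is *piecewise polynomial with $p+1$ pieces and degree at most $\delta$*: the real line is partitioned into $p+1$ intervals, on each of which the activation equals a polynomial of degree at most $\delta$. Here $p\ge1$ and $\delta\ge0$ are integers. We write $\mathcal M\subseteq\mathcal S(X)$ for the set of input–output functions on $X$ obtained as the $W$ weights and biases vary.

Let $W_l$ be the number of parameters of the units in layers $1,\dots,l$ if $\delta>0$, and in layer $l$ alone if $\delta=0$. Every unit has a bias, so $k_l\le W_l$. The *effective depth* $\bar L$ (Bartlett et al., 2019) and the degree bound $D$ are

$$\bar L:=\frac1W\sum_{l=1}^LW_l,\qquad D:=1+(L-1)\delta^{L-1}.$$

## 3. Probabilistic bounds for general approximating sets

Let $f\in\mathcal S(X)$ be drawn from a *product probability* $\mathrm P$. This means that $f(x_1),\dots,f(x_m)$ are independent, though not necessarily identically distributed. Define

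$$\mu_{\mathcal H,\iota}:=\min_{h\in\mathcal H}E\|f-h\|_\iota .$$

**Proposition 3.1.** *For every nonempty $\mathcal H\subseteq\mathcal S(X)$, product probability $\mathrm P$, $\iota=1,2$, and $\lambda>0$,*

*(i)* $\mathrm P\big[\|f-\mathcal H\|_\iota\le\mu_{\mathcal H,\iota}+m\lambda\big]>1-e^{-m\lambda^2/2}$;

*(ii)* $\mathrm P\big[\mu_{\mathcal H,\iota}-m\lambda\le\|f-\mathcal H\|_\iota\big]>1-\operatorname{card}\mathcal H\;e^{-m\lambda^2/2}$.

This is Theorem 3.1 of Kůrková and Sanguineti (2023), with the scaling explained in Section 4.2. We prove it in Section 5.1.

## 4. Approximation by deep perceptron networks

### 4.1. The main bounds

**Theorem 4.1.** *Let $X\subset\mathbb R^d$ have $m$ elements, let $\mathrm P$ be a product probability on $\mathcal S(X)$, and let $\mathcal M$ be as in Section 2.2. Then for $\iota=1,2$ and all $\lambda>0$,*

*(i)* $\mathrm P\big[\|f-\mathcal M\|_\iota\le\mu_{\mathcal M,\iota}+m\lambda\big]>1-e^{-m\lambda^2/2}$;

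*(ii)* $\mathrm P\big[\mu_{\mathcal M,\iota}-m\lambda\le\|f-\mathcal M\|_\iota\big]>1-\big((2D+1)p\,em\big)^{\bar LW}e^{-m\lambda^2/2}$.

The proof is in Sections 5.1–5.3. The original part (ii) assumes $\bar LW\le m$ and has the larger constant $\alpha(p,\delta,L)=4pD$ in place of $(2D+1)p$.

For Heaviside networks, the factor before the exponential in (ii) is $(3em)^W$. For ReLU networks, it is $((2L+1)em)^{\bar LW}$.

### 4.2. The scale of deviations

The printed statement in Kůrková and Sanguineti (2023) has deviation $\lambda$ instead of $m\lambda$. Their proof applies McDiarmid's inequality with $t=m\lambda$, and the factor $m$ is dropped in their formula (20). Theorem 4.1 therefore uses the scale that their argument supports. Equivalently, one can keep the printed formulas and divide both norms by $m$. The later paper (Kůrková & Sanguineti, 2025) uses the normalized error $\|f-h\|_2^2/m=2\|f-h\|_1/m$, in agreement with our case $\iota=1$.

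The correction is necessary: without any scaling, both parts are false in both norms.

**Example 4.2.** Let $X=\{1,\dots,m\}$ with $m$ even, and consider the networks $\operatorname{sgn}(w_3\max(0,w_1x+w_2)+w_4)$. Here $\bar LW=6$ and $\alpha=8$. All functions in $\mathcal M$ are monotone, and the constant $1$ is one of them. Let each $f(x_i)$ equal $-1$ with probability $1/4$. Then

$$\mu_{\mathcal M,1}=m/2,\qquad \sqrt m/2\le\mu_{\mathcal M,2}\le\sqrt m .$$

For $\lambda=2$ and large $m$, both printed bounds on the probability of failure are at most $(8em)^6e^{-2m}<4^{-m}$. Every $f$ has probability at least $4^{-m}$, so the printed inequalities would have to hold for every $f$.

The constant $1$ has error $0$ and violates the lower bound $\mu_{\mathcal M,\iota}-2$. An alternating $f$ differs from each monotone classifier in at least $m/2-1$ points. Its errors are thus at least $m-2$ and $\sqrt{2m-4}$, respectively, and violate the upper bound $\mu_{\mathcal M,\iota}+2$.

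Since $l_2$-errors never exceed $2\sqrt m$, the scale $m\lambda$ says little about them. The following supplement gives their natural scale. It is not used in the proof of Theorem 4.1.

**Proposition 4.3.** *For $\iota=2$, Theorem 4.1 also holds with the deviation $m\lambda$ replaced by $2\sqrt m\,\lambda$.*

The factor $2$ cannot simply be omitted. In Example 4.2, $\mu_{\mathcal M,2}/\sqrt m\to1$ by the law of large numbers, while the error is $0$ with probability at least $(3/4)^m$. So (ii) with deviation $\sqrt m\,\lambda$ fails for $\lambda=0.9$ and large $m$.

## 5. Methods and proofs

### 5.1. Exponential moments and proof of Proposition 3.1

Hoeffding's lemma states that a random variable $Z$ with values in an interval of length $c$ satisfies

$$Ee^{s(Z-EZ)}\le e^{c^2s^2/8}\qquad(s\in\mathbb R).$$

Indeed, the logarithm of the left side and its first derivative vanish at $s=0$. Its second derivative is the variance of $Z$ under the distribution reweighted proportionally to $e^{sZ}$, and so is at most $c^2/4$.

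**Proof of Proposition 3.1.** Put $Z_h:=\|f-h\|_\iota$. For $\iota=1$, this is a sum of $m$ independent variables with values in $[0,2]$. For $\iota=2$, it is a single variable with values in $[0,2\sqrt m]$. In both cases the lemma gives

$$Ee^{s(Z_h-EZ_h)}\le e^{ms^2/2}.\tag{1}$$

Let $Y$ be either of $\pm(Z_h-EZ_h)$. The indicator of $Y>m\lambda$ is everywhere strictly smaller than $e^{\lambda(Y-m\lambda)}$. Taking expectations, we get

$$\mathrm P[Y>m\lambda]<e^{-m\lambda^2/2}.\tag{2}$$

Fix $h^*\in\mathcal H$ with $EZ_{h^*}=\mu_{\mathcal H,\iota}$. If the event in (i) fails, then $Z_{h^*}-EZ_{h^*}>m\lambda$. If the event in (ii) fails, then $EZ_h-Z_h>m\lambda$ for some $h\in\mathcal H$. Both claims follow from (2), the second by summing over $h$. □

### 5.2. Quadratic penalties and sign patterns

**Lemma 5.1.** *Let $n,D\ge1$ be integers, and let $q_1,\dots,q_N$ be real polynomials of degree at most $D$ in $n$ variables. The set*

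$$\Sigma:=\{(\operatorname{sgn}q_1(w),\dots,\operatorname{sgn}q_N(w)) : w\in\mathbb R^n\}$$

*has at most $(2D+1)^n\sum_{k=0}^n\binom Nk$ elements. In particular, if $a\ge1$ and $N\le an$, then $\operatorname{card}\Sigma\le((2D+1)ea)^n$.*

The proof starts with the customary shift by small constants (cf. Warren, 1968; Goldberg & Jerrum, 1995). The loss is a quadratic penalty in the sense of Courant (1943), known in learning theory as the squared hinge loss.

**Proof.** For each $\sigma\in\Sigma$, fix a point $w_\sigma$ with sign pattern $\sigma$.

*Preparation.* Adding sufficiently small constants $\eta_i>0$ to the $q_i$ changes no sign at the finitely many points $w_\sigma$. If $n+1$ shifted polynomials, indexed by a set $J$, have a common zero, then $(\eta_i)_{i\in J}$ lies in the image of the map $(-q_i)_{i\in J}:\mathbb R^n\to\mathbb R^{n+1}$. This image has measure zero, because the map is locally Lipschitz. Keeping $\Sigma$ and the points $w_\sigma$, we may therefore assume that no $n+1$ of the $q_i$ have a common zero.

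Put $R(w):=\sum_{j=1}^nw_j^{2D+2}$ and $C:=\max_\sigma R(w_\sigma)$. The set $\{R\le C\}$ is compact, so there is $\varepsilon>0$ such that

$$\sum_{i\in J}q_i(w)^2>\varepsilon C\quad\text{whenever }R(w)\le C\text{ and }\operatorname{card}J>n.\tag{3}$$

*Encoding a pattern.* For $\sigma\in\Sigma$, the loss

$$F_\sigma(w):=\varepsilon R(w)+\sum_{i=1}^N\big(\min\{0,\sigma_iq_i(w)\}\big)^2$$

is continuously differentiable and tends to infinity as $\|w\|\to\infty$. Choose a minimizer $u\in\mathbb R^n$, and let

$$I:=\{i:\operatorname{sgn}q_i(u)\ne\sigma_i\}.$$

The pair $(I,u)$ determines $\sigma$: take the signs at $u$ and reverse those indexed by $I$. So it suffices to count these pairs.

We have $\sigma_iq_i(u)\le0$ for $i\in I$ and $\sigma_iq_i(u)\ge0$ for $i\notin I$. Hence

$$\varepsilon R(u)+\sum_{i\in I}q_i(u)^2=F_\sigma(u)\le F_\sigma(w_\sigma)=\varepsilon R(w_\sigma)\le\varepsilon C .$$

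Thus $R(u)\le C$, and (3) gives $\operatorname{card}I\le n$. Moreover, the equation $\nabla F_\sigma(u)=0$ reads

$$u_j^{2D+1}=-\frac1{\varepsilon(D+1)}\sum_{i\in I}q_i(u)\,\partial_jq_i(u),\qquad j=1,\dots,n.\tag{4}$$

The polynomials on the right have degree less than $2D+1$, and they depend on $\sigma$ only through $I$.

*Counting.* Fix $I$, and let $U$ be the finite set of chosen minimizers paired with it. By (4), a monomial with some exponent above $2D$ agrees on $U$ with a polynomial of smaller total degree. By induction on the degree, every polynomial agrees on $U$ with a linear combination of the $(2D+1)^n$ monomials whose exponents are all at most $2D$. Every real function on the finite set $U$ is the restriction of a polynomial, so these monomials span $\mathbb R^U$. Therefore $\operatorname{card}U\le(2D+1)^n$.

Summing over the sets $I$ with at most $n$ elements proves the first bound. The second follows from

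$$\sum_{k=0}^n\binom Nk\le a^n\sum_{k=0}^N\binom Nka^{-k}=a^n(1+1/a)^N\le(ea)^n.\qquad\square$$

### 5.3. Counting input–output functions and proof of Theorem 4.1

The passage from polynomials to networks follows Bartlett et al. (1998, 2019).

**Proof of Theorem 4.1.** By Proposition 3.1, it is enough to show that

$$\operatorname{card}\mathcal M\le\big((2D+1)p\,em\big)^{\bar LW}.\tag{5}$$

The *$l$-record* of a parameter vector lists, for each $x\in X$ and each unit in layers $1,\dots,l$, the piece of the activation that contains the net input. There is one (empty) $0$-record. The output unit has the pieces $(-\infty,0)$ and $[0,\infty)$, so the $L$-record determines the input–output function on $X$.

Consider the parameter vectors with a given $(l-1)$-record. For each $x\in X$, every unit below layer $l$ then applies a fixed polynomial of degree at most $\delta$. As functions of the parameters, net inputs in layer $1$ have degree $1$. Each further layer raises a degree bound $r$ to at most $1+\delta r$. So each of the $mk_l$ net inputs in layer $l$ is a fixed polynomial of degree at most

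$$1+\delta+\dots+\delta^{l-1}\le D$$

in the $W_l$ parameters specified in Section 2.2. (For $\delta=0$, the earlier outputs are constants, so only the parameters of layer $l$ occur.)

The piece containing a number $t$ is determined by at most $p$ signs, one for each boundary $b$ between consecutive pieces. We use $\operatorname{sgn}(t-b)$ if $b$ belongs to the right piece, and $\operatorname{sgn}(b-t)$ if it belongs to the left one. Hence the extension of the given record to layer $l$ is determined by the signs of at most $mpk_l\le mpW_l$ polynomials of degree at most $D$ in $W_l$ variables.

By Lemma 5.1 with $n=W_l$ and $a=mp$, there are at most $((2D+1)p\,em)^{W_l}$ extensions. Multiplying over $l=1,\dots,L$ and using $\sum_lW_l=\bar LW$ gives (5). □

### 5.4. Symmetrization and proof of Proposition 4.3

Up to constants, the estimate needed here is a case of the concentration of convex Lipschitz functions (Talagrand, 1995). A standard symmetrization gives it directly.

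**Proof of Proposition 4.3.** Fix $h\in\mathcal S(X)$, let $f'$ be an independent copy of $f$, and put $Z:=\|f-h\|_2$ and $Z':=\|f'-h\|_2$. Condition on the set of points where $f\neq f'$, and let $k$ be its size.

If $k=0$, then $Z=Z'$. Otherwise $Z^2-Z'^2=4T$, where $T$ is a sum of $k$ independent uniform signs, and $Z+Z'\ge\sqrt{Z^2+Z'^2}\ge2\sqrt k$. Thus $|Z-Z'|\le2|T|/\sqrt k$, and the conditional mean of $\cosh(s(Z-Z'))$ is at most $\cosh^k(2s/\sqrt k)\le e^{2s^2}$. By Jensen's inequality and symmetry,

$$Ee^{s(Z-EZ)}\le Ee^{s(Z-Z')}=E\cosh(s(Z-Z'))\le e^{2s^2}.$$

Using this in place of (1), with $s=\pm\sqrt m\,\lambda/2$, gives (2) with the threshold $2\sqrt m\,\lambda$. The rest of the proof of Proposition 3.1 and the bound (5) apply unchanged. □

## 6. Discussion

Concentration of errors for deep perceptron networks follows from elementary probability, calculus, and linear algebra. The simplification comes from allowing the point that represents a sign pattern to lie outside the region where the pattern occurs. The point can then be found by unconstrained minimization, and neither the smoothness nor the connectedness of any algebraic set has to be examined. The two factors in Lemma 5.1 have direct meanings: one counts the possible sets of wrong signs, and the other counts monomials.

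For $N\ge n$, the lemma gives $((2D+1)eN/n)^n$, which is close to the bound $2(2DeN/n)^n$ of Anthony and Bartlett (1999, Theorem 8.3). It can therefore replace that bound in other estimates of growth functions and VC-dimensions, with only a change of constants.
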